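# Robust Policy Gradient In Large State Spaces: Algorithms And Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of vanilla policy gradient does not depend on the number of states, and it requires no assumption on the value function. This paper determines when robust reinforcement learning admits the same guarantee. We treat every law-invariant $(s,a)$-rectangular uncertainty model, a class that includes divergence balls. We first develop a multilevel Monte Carlo estimator of the robust value, and from it a robust policy gradient method for any smooth policy class. Neither uses a learned critic, and their complexity is independent of the state space. We then prove lower bounds against all algorithms. Complexity polynomial in the horizon $H$ and $1/\epsilon$ is possible if and only if the adversary amplifies rare transitions at most polynomially and can shift the normalized value by at most $H^{-\Omega(1)}$. For $\chi^2$ balls of radius $H^{-b}$ with $b>1$, the optimal exponent of $1/\epsilon$ for policy evaluation tends to $\max\{2,2/(b-1)\}$ as $H$ grows. At radius $1/H$, the complexity is $H^{\Theta(\log(1/\epsilon))}$.

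## 1 Introduction

A policy trained in a simulator is usually deployed under different dynamics. Robust Markov decision processes (MDPs) guard against this mismatch by optimizing the worst-case cost over an uncertainty set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005).

Policy gradient is attractive mainly because it handles large problems. REINFORCE (Williams, 1992) needs only rollouts and accepts any smooth policy class. It finds an $\epsilon$-stationary point with a number of samples that is polynomial in $H=1/(1-\gamma)$ and $1/\epsilon$, however many states there are (Yuan et al., 2022).

Wang & Zou (2022) developed robust policy gradient to bring this scalability to robust reinforcement learning (RL). They noted that rollouts estimate the nominal value rather than the robust one, so they used a critic. Their sample complexity is tabular, and their gradient contains a maximum over all states. To our knowledge, every later polynomial guarantee for rectangular sets either depends on the number of states or assumes structure in the dynamics or the value functions. This leaves the motivating question open: *can robust policy gradient scale as REINFORCE does?*

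We answer this question for all law-invariant uncertainty models. Values are normalized to $[0,1]$ throughout. The difficulties and our contributions are as follows.

- The robust value nests one nonlinear expectation per time step, so direct simulation is exponential in $H$. We instead iterate on the gap between worst-case and nominal expectations along whole nominal rollouts. We implement each iteration by a multilevel estimator that preserves the exponent of $1/\epsilon$ (Theorem 3.3).

- The worst-case kernel is unknown and the objective is not differentiable. We simulate a nearly worst-case kernel by resampling nominal successors, and run REINFORCE in it. The method finds a stationary point for any smooth policy class, and a global optimum under gradient dominance (Theorem 4.2).

- The familiar obstacle, an adversary who steers into a rare event, disappears for small uncertainty sets. We identify a second obstacle. The robust value depends on *when* randomness is resolved, which is costly to detect, and this cost multiplies under nesting. Consequently, **no law-invariant model that can change the value by a constant admits a $\mathrm{poly}(H,1/\epsilon)$ algorithm**. Together with the upper bound, this characterizes the polynomial case (Theorem 5.1 and Corollary 5.2).

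- For $\chi^2$ balls of radius $\delta$, we determine the optimal exponent of $1/\epsilon$ for policy evaluation (Theorem 6.1). For large $H$ it behaves as follows.

| Radius | Optimal exponent |
|---|---|
| $\delta=H^{-b}$, $b\ge2$ | $2+o(1)$ |
| $\delta=H^{-b}$, $1<b<2$ | $2/(b-1)+o(1)$ |
| $\delta=1/H$ | $\Theta(\log H)$ |
| $1/H\le\delta\le1$ | $\delta H$, up to a factor $\mathcal O(\log H)$ |

### 1.1 Related Works

**Robust policy gradient.** The method of Wang & Zou (2022) has been extended to more general rectangular sets (Li et al., 2022; Kumar et al., 2023; Wang et al., 2024). Kitamura et al. (2026) showed that gradient dominance can fail without rectangularity. These guarantees are tabular. Law-invariant robust MDPs coincide with MDPs under nested coherent risk (Ruszczyński, 2010), for which Tamar et al. (2015) gave an actor-critic method.

**Sample complexity of robust RL.** Tabular bounds grow at least linearly in the number of state-action pairs (Shi et al., 2023; Wang et al., 2026). Results for large spaces assume an adequate value function class (Tamar et al., 2014; Panaganti et al., 2022; Zhou et al., 2023) or a structured uncertainty set (Li et al., 2026). Our lower bounds show when some additional structure is necessary.

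**Nested Monte Carlo.** Sparse sampling (Kearns et al., 2002) is independent of the state space, but it is exponential in $H$ and superpolynomial in $1/\epsilon$. Dam et al. (2026) study robust tree search. Our estimator builds on multilevel Monte Carlo (Giles, 2008), its use for nested expectations (Giles & Haji-Ali, 2019; Syed & Wang, 2023), and multilevel Picard iteration (E et al., 2021). Beck et al. (2023) used the last idea to obtain polynomial dependence on $1/\epsilon$ for non-robust Bellman equations. Our contraction estimate is a discrete form of the argument of Pardoux & Peng (1990).

## 2 Preliminaries

**Markov Decision Process.** An MDP has states $\mathcal S$, actions $\mathcal A$, a nominal kernel $p^a_s$, costs $c(s,a)\in[0,1]$, and a discount factor $\gamma$ with $H=1/(1-\gamma)\ge2$. We take $\mathcal S$ and $\mathcal A$ finite to avoid measurability issues. Their sizes are unrestricted and appear in no bound. The symbol $C$ denotes a sufficiently large universal constant, and $C_\beta$ one that depends only on $\beta$. Both may change between occurrences. We always take $\epsilon\in(0,1/2]$.

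**Law-Invariant Uncertainty Sets.** An *uncertainty model* is a functional $\sigma$ on bounded random variables that depends only on their law. It is monotone, subadditive and positively homogeneous, and satisfies $\sigma(X+t)=\sigma(X)+t$. The uncertainty set $\mathcal P^a_s$ is the compact convex set of distributions with
$$\max_{q\in\mathcal P^a_s}q^\top V=\sigma_{s,a}(V)\triangleq\sigma(V(S')),\qquad S'\sim p^a_s.$$
Every divergence ball $\{q\ll p:\mathbb E_p[\varphi(q/p)]\le\delta\}$ has this form. Examples are $\chi^2$, KL and likelihood-ratio sets, and total variation and $R$-contamination sets restricted to the nominal support.

Define the *premium* $D(X)=\sigma(X)-\mathbb EX$, and write $D_{s,a}(V)=D(V(S'))$. By Kusuoka's theorem (Kusuoka, 2001; Jouini et al., 2006), there is a family of concave functions $\psi$ on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $u+\psi(u)$ nondecreasing, such that
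$$D(X)=\sup_\psi\int_{\mathbb R}\psi\big(\mathbb P(X>t)\big)\,dt.\tag{1}$$
The *profile* $g(u)=\sup_\psi\psi(u)$ is the most probability the adversary can add to an event of nominal probability $u$. We say that the model has a *$(K,\beta)$-tail*, where $K>0$ and $\beta\in(0,1/2]$, if
$$g(u)\le K\min\{u,1-u\}^\beta\quad\text{for all }u.$$
The $\chi^2$ ball $\{q:\sum_{s'}(q(s')-p(s'))^2/p(s')\le\delta\}$ satisfies
$$D(X)\le\sqrt{\delta\operatorname{Var}X},\qquad g(u)=\min\{\sqrt{\delta u(1-u)},\,1-u\}.\tag{2}$$
It therefore has a $(\sqrt\delta,1/2)$-tail.

**Robust MDP.** The normalized robust value $V^\pi$ is the worst-case expectation of $(1-\gamma)\sum_t\gamma^tc(S_t,A_t)$. It is the unique solution of
$$V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\big[(1-\gamma)c(s,a)+\gamma\sigma_{s,a}(V^\pi)\big].\tag{3}$$
The *strength* $\kappa\in[0,1]$ of a model at horizon $H$ is the supremum, over all MDPs, policies and states, of the robust value minus the nominal value.

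**Sample Complexity.** A query at $(s,a)$ returns $c(s,a)$ and a fresh sample from $p^a_s$. Let $N(\epsilon)$ be the least number of queries that suffices, in every finite MDP and for every given $\pi$ and $s$, to estimate $V^\pi(s)$ within $\epsilon$ with probability at least $3/4$. Without robustness, $N(\epsilon)=\tilde\Theta(H\epsilon^{-2})$. Our algorithms query only states they have already visited. Our lower bounds allow arbitrary queries.

## 3 Robust Policy Evaluation Without A Critic

Fix $\pi$, and let $d_s$ be the nominal discounted state-action visitation distribution from $s$. Substituting $\sigma=\mathbb E+D$ into (3) and unrolling shows that $V^\pi$ is a fixed point of
$$\mathbf KV(s)=\mathbb E_{(S,A)\sim d_s}\big[c(S,A)+\gamma H\,D_{S,A}(V)\big].\tag{4}$$
Set $V_{-1}=0$ and $V_{n+1}=\mathbf KV_n$, so that $V_0$ is the nominal value.

The MDP *truncated at $T$* has a clock in its state and enters an absorbing zero-cost state at time $T$. Truncation changes the robust value by at most $\gamma^T$.

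**Lemma 3.1.**

1. If $D(X)^2\le\delta(\operatorname{Var}X+\|X\|_\infty^2/H)$ for all $X$, then $\|V_n-V^\pi\|_\infty^2\le2(2\delta H)^{n+1}$.
2. In an MDP truncated at $T$, we have $V_T=V^\pi$. If moreover $D(X)^2\le\delta\operatorname{Var}X$ for all $X$, then $\|V_n-V^\pi\|_\infty\le2^{-n-1}e^{2\delta T}$.

The nesting depth is thus governed by $\delta H$ rather than by $H$. We still need to estimate each layer from noisy estimates of the layer below.

Fix $\zeta\in(0,1]$ and $r=1/\beta+\zeta$. We say that a function $f$ with $|f|\le1$ has *price* $P$ if, for every input and every $\eta\in(0,1]$, its value can be estimated within $\eta$ with probability at least $3/4$ using at most $P\eta^{-r}$ queries.

**Lemma 3.2 (Multilevel Estimation).** Suppose the model has a $(K,\beta)$-tail, $f$ has price $P$, and a sample $S\sim\nu_y$ can be drawn with at most $P$ queries for each $y$. Then the functions
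$$y\mapsto\mathbb E f(S)\qquad\text{and}\qquad y\mapsto D(f(S))/(2K)$$
have price $(2/\zeta)^{C_\beta}P$.

The exponent $r$ is unchanged and the overhead does not depend on $\eta$. The lemma can therefore be applied repeatedly.

> **Algorithm 1: Multilevel Robust Monte Carlo**
>
> **Input:** a state $s$, a depth $n$, an accuracy
>
> 1. If $n=-1$, return $0$.
> 2. Estimate $\mathbf KV_{n-1}(s)$ by Lemma 3.2, sampling $(S,A)\sim d_s$ by rollouts.
> 3. When step 2 needs $D_{S,A}(V_{n-1})$, estimate it by Lemma 3.2, sampling $S'\sim p^A_S$.
> 4. When step 3 needs $V_{n-1}(S')$, call Algorithm 1 at depth $n-1$.
>
> **Output:** an estimate of $V_n(s)$

**Theorem 3.3.** Suppose the model has a $(K,\beta)$-tail, and let $\Lambda=\max\{1,KH\}$. Algorithm 1 achieves the following bounds.

1. $N(\epsilon)\le(1/\epsilon)^{C_\beta H\log(2\Lambda)}$.
2. If $\kappa\le1/(C\log^2H)$, then $N(\epsilon)\le\epsilon^{-C_\beta}(\Lambda H)^{C_\beta\left(1+\frac{\log(1/\epsilon)}{\log(1/\kappa)}\right)}$.

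## 4 Robust Policy Gradient

Let $\Theta\subseteq\mathbb R^d$ be closed and convex. For an initial distribution $\rho$, let $J(\theta)=\mathbb E_{S\sim\rho}V^{\pi_\theta}(S)$ and $J^*=\inf_\Theta J$.

**Assumption 4.1.** For some $k_\pi,l_\pi\ge1$ and all $s,a,\theta$, we have $\|\nabla\log\pi_\theta(a|s)\|\le k_\pi$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le l_\pi$.

Put $\ell=2H^2k_\pi^2+Hl_\pi$. Since $J$ need not be differentiable, we measure stationarity by the gradient of its Moreau envelope,
$$\bar J(\theta)=\min_{\theta'\in\Theta}\{J(\theta')+\ell\|\theta'-\theta\|^2\}.$$
Let $\mathcal W_M$ be the uncertainty set around the uniform distribution on $M$ points. Reweighting a batch of samples appears in Levy et al. (2020), and resampling successors appears in Gadot et al. (2024). Algorithm 2 takes the weights from Algorithm 1.

> **Algorithm 2: Robust REINFORCE**
>
> **Input:** $I,\alpha,M,\eta$. **Initialization:** $\theta_0\in\Theta$
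>
> For $i=0,\dots,I-1$:
>
> 1. Draw $S_0\sim\rho$, and draw $\tau$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$.
> 2. For $t=0,\dots,\tau$:
>    - Draw $A_t\sim\pi_{\theta_i}(\cdot|S_t)$ and $M$ nominal successors $S'_1,\dots,S'_M$.
>    - Compute estimates $\hat V_j$ of $V^{\pi_{\theta_i}}(S'_j)$ that are all $\eta$-accurate with probability at least $1-\eta$.
>    - Choose $w\in\arg\max_{w\in\mathcal W_M}\sum_jw_j\hat V_j$, and set $S_{t+1}=S'_j$ with probability $w_j$.
> 3. Set $\theta_{i+1}=\Pi_\Theta\big(\theta_i-\alpha\,c(S_\tau,A_\tau)\sum_{t\le\tau}\nabla\log\pi_{\theta_i}(A_t|S_t)\big)$.
>
> **Output:** $\theta_{\rm out}$, uniform over $\theta_0,\dots,\theta_{I-1}$

**Theorem 4.2.** Suppose Assumption 4.1 holds and the model has a $(K,\beta)$-tail. Set
$$\eta=\frac{\epsilon^2}{120\ell H},\quad M=\Big\lceil\Big(\frac{1+K}{\eta}\Big)^{2/\beta}\Big\rceil,\quad\alpha=\frac{\epsilon^2}{24\ell H^2k_\pi^2},\quad I=\Big\lceil\frac{12}{\alpha\epsilon^2}\Big\rceil.$$
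Then $\mathbb E\|\nabla\bar J(\theta_{\rm out})\|^2\le\epsilon^2$. In expectation, the algorithm uses at most $(Hk_\pi l_\pi(1+K)/\epsilon)^{C_\beta}$ times the queries of one evaluation at accuracy $\eta$.

Suppose in addition that gradient dominance holds on $\Theta$:
$$J(\theta)-J^*\le C_{PL}\operatorname{dist}\big(0,\partial(J+\iota_\Theta)(\theta)\big),$$
where $\iota_\Theta$ is $0$ on $\Theta$ and $+\infty$ elsewhere. Then $\mathbb EJ(\theta_{\rm out})-J^*\le(C_{PL}+1)\epsilon$.

## 5 Lower Bounds

Theorem 3.3 depends on the tail and on the strength of the model. We now show that neither dependence can be removed.

**Theorem 5.1.** Every law-invariant model satisfies the following.

1. If $u\in(0,1)$ and $4\epsilon<u+g(u)$, then $N(\epsilon)\ge1/(2u)$.
2. If $H\ge C$, $n\ge1$ is an integer and $\epsilon\le\big(\kappa/(C\log H)\big)^n$, then $N(\epsilon)\ge H^{n/50}$.

The same numbers of queries are needed to output $\theta$ with $\mathbb EJ(\theta)-J^*\le\epsilon/32$, or with $\mathbb E\|\nabla\bar J(\theta)\|\le\epsilon/32$. This holds even for a one-parameter class with $k_\pi=2$ and $l_\pi=4$ on which $J$ is linear.

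Part 1 is the elementary rare-event obstacle. For a KL ball, $u+g(u)\ge\min\{1,\delta/\log(1/u)\}$, so $N(\epsilon)\ge\frac12e^{\delta/(5\epsilon)}$ for $\epsilon\le1/5$. For $R$-contamination, $u+g(u)\ge R$, so $N(\epsilon)=\infty$ for $\epsilon<R/4$. The proof of this evaluation bound also covers the unrestricted contamination set of Wang & Zou (2022).

Part 2 is the main lower bound. If $\kappa$ is a constant, it gives $N(1/H)\ge H^{\Omega(\log H/\log\log H)}$, whatever the shape of the uncertainty set.

**Corollary 5.2 (When Robust Policy Gradient Scales).**

1. For a fixed model and discount factor, $N(\epsilon)$ is polynomial in $1/\epsilon$ if and only if the model has a $(K,\beta)$-tail for some $K$ and $\beta$.
2. Let one model be given for each $H$, with profile $g_H$ and strength $\kappa_H$. Then $N(\epsilon)\le(H/\epsilon)^{\mathcal O(1)}$ for all large $H$ if and only if there is $\beta>0$ such that, for all large $H$,
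$$\kappa_H\le H^{-\beta}\qquad\text{and}\qquad g_H(u)\le H^2u^\beta\ \text{ for all }u.$$

The same equivalences hold for finding $\epsilon$-stationary points under Assumption 4.1, allowing polynomial dependence on $k_\pi$ and $l_\pi$.

The polynomial regime is not negligible: in unnormalized units, it lets the adversary add $H^{1-\beta}$ to the total cost.

## 6 Exact Complexity: $\chi^2$ Uncertainty Sets

Let $\omega=\limsup_{\epsilon\to0}\log N(\epsilon)/\log(1/\epsilon)$.

**Theorem 6.1.** Consider the $\chi^2$ ball of radius $\delta\in(0,1]$, and let $H\ge C$.

1. Suppose $\delta H\le1$. For an integer $n\ge0$, put $L=\log(e/\delta)$ and $N_n=H\epsilon^{-2}\max\{1,\delta H^2\}^n$. Then
$$\begin{aligned}N(\epsilon)&\le L^{C(n+1)}N_n&&\text{if }\ \epsilon\ge(16\delta H)^{(n+1)/2},\\N(\epsilon)&\ge L^{-C(n+1)}N_n&&\text{if }\ \epsilon\le C^{-(n+1)}(\delta H)^{n/2}.\end{aligned}$$
2. If $\delta=H^{-b}$ with $b>1$ fixed, then $\omega\to\max\{2,2/(b-1)\}$ as $H\to\infty$.
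3. If $\delta\ge1/(2H)$ and $\epsilon\le1/C$, then
$$(1/\epsilon)^{(\delta H+\log H)/C}\le N(\epsilon)\le(1/\epsilon)^{C\delta H\log H}.$$

For example, fix $b>1$ and $a>0$ such that $2a/(b-1)$ is not an integer, and take $\delta=H^{-b}$ and $\epsilon=H^{-a}$. Part 1 then gives the complexity up to logarithmic factors:
$$N(\epsilon)=\tilde\Theta\Big(H\epsilon^{-2}\max\{1,\delta H^2\}^{\lfloor2a/(b-1)\rfloor}\Big).$$
On these scales robustness costs only logarithmic factors when $\delta\le H^{-2}$. Above that radius, each additional iterate of (4) costs a factor $\delta H^2$, and no algorithm avoids it.

Rare trajectories do not explain the bound at $\delta=1/(2H)$. Under any admissible kernel, the trajectory stopped at the geometric time $\tau$ has $\chi^2$ divergence at most $\mathbb E(1+\delta)^\tau-1\le1$ from its nominal law. The worst case over *all* trajectory laws within that divergence can be estimated from $\tilde{\mathcal O}(\epsilon^{-2})$ rollouts (Duchi & Namkoong, 2021). The worst case over the smaller rectangular set needs $H^{\Theta(\log(1/\epsilon))}$ queries.

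## 7 Discussions

We characterized the law-invariant models for which robust policy gradient has polynomial complexity independent of the state space. Rectangularity makes robust dynamic programming tractable, but it is also what makes robust simulation expensive. Outside the regime of Corollary 5.2, any polynomial guarantee must use additional structure, such as an accurate critic class.

Several questions remain. For $\delta H\gg1$, our exponents differ by up to a factor $\log H$. For optimization over $\chi^2$ sets, the lower bounds of Theorem 6.1 carry over, while Theorem 4.2 gives exponent at most $2\omega+C$. We count queries rather than arithmetic operations, and our constants are large. Wasserstein sets depend on the geometry of the state space and are not covered.

# Appendix

For a function $f$ on $\mathcal S$, write $\mathsf Pf(s,a)$ and $z_f(s,a)^2$ for the mean and variance of $f(S')$ under $p^a_s$. The symbol $\mathbb E_s$ denotes expectation along the nominal trajectory from $s$. Inside a sum over $t$, functions of $(s,a)$ are evaluated at $(S_t,A_t)$. Appendix E contains two lemmas used throughout.

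## A Robust Policy Evaluation

### A.1 Proof of Lemma 3.1: Convergence of the Iteration

Let $e_n=V_n-V^\pi$ and $f_n=\gamma\big(D_{s,a}(V_n)-D_{s,a}(V^\pi)\big)$. By (4),
$$e_{n+1}(s)=\mathbb E_a[f_n+\gamma\mathsf Pe_{n+1}].$$
Subadditivity gives $|f_n|\le\gamma\max\{D_{s,a}(e_n),D_{s,a}(-e_n)\}$.

Fix $w\in(0,1)$ and put $\bar\gamma=\gamma^2/(1-w)$. We use $(f+\gamma y)^2\le f^2/w+\bar\gamma y^2$ and $(\mathsf Pe)^2=\mathsf P(e^2)-z_e^2$ to obtain
$$e_{n+1}(s)^2\le\mathbb E_a\big[f_n^2/w-\bar\gamma z_{e_{n+1}}^2+\bar\gamma\mathsf P(e_{n+1}^2)\big].$$
Let $Z_n(s)=\sum_t\bar\gamma^{t+1}\mathbb E_sz_{e_n}^2$. If $\bar\gamma<1$ or the MDP is truncated, we may iterate this inequality:
$$e_{n+1}(s)^2+Z_{n+1}(s)\le\frac1w\sum_t\bar\gamma^t\,\mathbb E_sf_n^2.\tag{5}$$

*Part 1.* Take $w=1-\gamma$, so that $\bar\gamma=\gamma$. The right side of (5) is at most $\delta H(Z_n(s)+\|e_n\|_\infty^2)$. Hence $E_n=\max_s\{e_n(s)^2+Z_n(s)\}$ satisfies $E_{n+1}\le2\delta HE_n$. Since $e_{-1}=-V^\pi$, Lemma E.1 gives $E_{-1}\le2$.

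*Part 2.* The value of $V_{n+1}$ at clock time $t$ depends on $V_n$ only at later times. By induction, $V_n$ is exact at all times $t\ge T-n-1$.

For the second claim take $w=4\delta/(1+4\delta)$, so that $\bar\gamma=(1+4\delta)\gamma^2$. The right side of (5) is then at most $Z_n(s)/4$. Lemma E.1 gives $Z_{-1}(s)\le(1+4\delta)^T\le e^{4\delta T}$. ∎

### A.2 Proof of Lemma 3.2: Multilevel Estimation

Let $X=f(S)$ and $\bar F(t)=\mathbb P(X>t)$. For $u\in(0,1]$, consider the integrated upper quantile (Rockafellar & Uryasev, 2000):
$$G(u)=\min_t\{ut+\mathbb E(X-t)_+\}=-u+\int_{-1}^1\min\{u,\bar F(t)\}\,dt.$$
Note that $G(1)=\mathbb EX$. Put $r'=1/\beta+\zeta/2$ and fix $\eta\in(0,1]$. We first construct $\hat G$ such that, with probability at least $0.97$,
$$|\hat G(u)-G(u)|\le C\zeta^{-1}\eta\,u^{1-1/r'}\quad\text{for all }u\in(0,1].\tag{6}$$

*Step 1: samples.* Define
$$\eta_j=2^j\eta,\qquad u_j=2^{-r'j},\qquad n_j=\lceil C_\beta(j+1)/u_j\rceil,$$
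and let $j_*$ be the least index with $\eta_{j_*}\ge2$.

For $j<j_*$, form $X_j$ by taking the median of $\mathcal O_\beta(j+1)$ estimates of $f(S)$ at accuracy $\eta_j/2$ and subtracting $\eta_j/2$. Then
$$X-\eta_j\le X_j\le X\tag{7}$$
except with probability $2^{-j}/(200n_j)$. Put $X_{j_*}=-1$, which also satisfies (7).

Level $j<j_*$ consists of $n_j$ independent copies of $(S,X_j,X_{j+1})$. The total number of queries is at most
$$C_\beta\sum_jn_j(j+1)P\eta_j^{-r}\le C_\beta P\eta^{-r}\sum_j(j+1)^22^{-\zeta j/2}\le C_\beta\zeta^{-3}P\eta^{-r}.$$
At most $2n_j$ estimates have index $j$, so all estimates satisfy (7) with probability at least $0.98$. In the analysis we clip each $X_j$ into the interval (7). This preserves independence and changes nothing on that event.

*Step 2: uniform deviations.* Let $Y(t)\in[0,1]$ be a random nonincreasing function with mean $y(t)$, and let $\hat y$ be the average of $n$ independent copies.

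Split $\mathbb R$ into at most $n+1$ intervals on which $y$ varies by at most $1/n$. On each interval, the supremum and infimum of $Y$ have means within $1/n$ of each other. Apply Bernstein's inequality to these variables. With probability at least $1-q$, for all $t$,
$$|\hat y-y|\le C\Big(\sqrt{y\log(Cn/q)/n}+\log(Cn/q)/n\Big).$$
For $n=n_j$ and $q=2^{-j}/600$, the right side is at most $\sqrt{yu_j}+u_j$, provided the constant in $n_j$ is large enough.

Let $\Delta_j(t)=(X_j-t)_+-(X_{j+1}-t)_+$. Its sign does not depend on $t$. Its absolute value is nonincreasing, is at most $\eta_{j+1}$, and vanishes for $t\ge X$.

Apply the deviation bound at each level to $\mathbb 1\{X>t\}$ and to the positive and negative parts of $\Delta_j/\eta_{j+1}$. With probability at least $0.99$, for all $j$ and $t$, the level-$j$ averages $\hat F_j$ of $\mathbb 1\{X>t\}$ and $\hat\Delta_j$ of $\Delta_j$ satisfy
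$$|\hat F_j-\bar F|\le\sqrt{\bar Fu_j}+u_j,\qquad|\hat\Delta_j-\mathbb E\Delta_j|\le2\eta_{j+1}\Big(\sqrt{\bar Fu_j}+u_j\Big).\tag{8}$$

*Step 3: estimating $G$.* Given $u$, let $i\ge0$ be the least index with $u_i\le u$. Then $\eta_i\le2\eta u^{-1/r'}$, so (6) follows from an error bound of $Cu\eta_i/\zeta$. If $i\ge j_*$, output $0$, whose error is at most $u\le u\eta_i$.

Otherwise, let $t_1$ be the least $t\ge-1$ that is exceeded by at most a fraction $3u$ of the level-$i$ values $X_i$. Put $t_0=t_1+\eta_i$ and
$$\hat G(u)=\inf_{t\ge t_0}\Big\{ut+\sum_{j=i}^{j_*-1}\hat\Delta_j(t)\Big\}.$$

The minimum defining $G(u)$ is attained at $t^*=\min\{t\ge-1:\bar F(t)\le u\}$. By (8), $\hat F_i(t^*)\le3u$, and so $t_1\le t^*$ by (7). Restricting the minimum to $t\ge t_0$ therefore increases it by at most $u\eta_i$.

By (7), we also have $\hat F_i(t_0)\le3u$. Then (8) gives $\bar F(t_0)\le7u$.

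For $t\ge t_0$, the sum $\sum_{j\ge i}\mathbb E\Delta_j(t)$ equals $\mathbb E(X_i-t)_+$, which is within $7u\eta_i$ of $\mathbb E(X-t)_+$. By (8), the sampling error is at most
$$C\sum_{j\ge i}\eta_j\sqrt{uu_j}\le Cu\eta_i\sum_{k\ge0}2^{-k(r'/2-1)}\le Cu\eta_i/\zeta.$$
This proves (6), and with it the claim for the mean.

*Step 4: estimating $D$.* The tail condition makes each $\psi$ in (1) continuous. Hence
$$\psi(v)=\int_{(0,1)}(\min\{u,v\}-uv)\,\mu_\psi(du),\qquad\mu_\psi=-\psi''\ge0.$$
By Tonelli's theorem,
$$D(X)=\sup_\psi\int\bar G_X\,d\mu_\psi,\qquad\bar G_X(u)=G(u)-uG(1).$$
Moreover, $\bar G_X(u)=\bar G_{-X}(1-u)$. Applying (6) to both $X$ and $-X$, we estimate $\bar G_X(u)$ within $C\zeta^{-1}\eta\min\{u,1-u\}^{1-1/r'}$ for all $u$, with probability at least $0.94$.

For $v\le1/2$, the representation of $\psi$ gives
$$\tfrac v4\,\mu_\psi\big((v/2,v]\big)\le\psi(v)\le Kv^\beta,$$
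and the symmetric bound holds near $1$. Summing over dyadic $v$ yields
$$\int\min\{u,1-u\}^{1-1/r'}d\mu_\psi\le8K\sum_{k\ge1}2^{-k(\beta-1/r')}\le C_\beta K/\zeta.$$
Substituting the estimate of $\bar G_X$ thus gives $D(X)$ within $C_\beta\zeta^{-2}K\eta$. Also $0\le D(X)\le2K$ by (1). Rescaling $\eta$ completes the proof. ∎

### A.3 Proof of Theorem 3.3: Complexity of Algorithm 1

Truncate the MDP at $T=\lceil H\log(4/\epsilon)\rceil$, at an error of at most $\epsilon/4$. A sample from $d_s$ then costs at most $T$ queries.

Put $B_n=(3\Lambda)^n$. By induction, the integrand in (4) that defines $V_{n+1}$ is bounded by $1+2KHB_n\le B_{n+1}$. Apply Lemma 3.2 once for $V_0$ and twice for each later iterate. This shows that $V_n/B_n$ has price $(2/\zeta)^{C_\beta(n+1)}T$. Algorithm 1 therefore estimates $V_n(s)$ within $\epsilon/4$ using at most
$$(2/\zeta)^{C_\beta(n+1)}\;T\,(\Lambda^n/\epsilon)^{1/\beta+\zeta}\tag{9}$$
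queries. It remains to choose $n$ so that the iteration error is at most $\epsilon/2$. Take $\zeta=1$.

For part 1, take $n=T$ and use Lemma 3.1(2).

For part 2, Lemma E.2(1) verifies the hypothesis of Lemma 3.1(1) with $\delta=C\delta_h\log^2H$. Since $\kappa$ is small, Lemma E.2(3) gives $h\delta_h\le C\kappa^2$. Thus $2\delta H\le C\kappa^2\log^2H\le\kappa$. It suffices to take $n=\lceil\log(8/\epsilon^2)/\log(1/\kappa)\rceil$. ∎

## B Proof of Theorem 4.2: Convergence of Robust REINFORCE

*Fixed kernels.* For a kernel $q$, let $J_q(\theta)=\mathbb E\,c(S_\tau,A_\tau)$ be its ordinary normalized cost. Under $q$, the direction in step 3 of Algorithm 2 is an unbiased estimate of $\nabla J_q$. Since $\mathbb E(\tau+1)^2\le2H^2$, its second moment is at most $2H^2k_\pi^2$.

Differentiating twice gives $\|\nabla^2J_q\|\le\ell$. As a maximum of such functions, $J$ is $\ell$-weakly convex and $Hk_\pi$-Lipschitz.

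*The simulated kernel.* For $f:\mathcal S\to[0,1]$, let $\hat\sigma(f)$ be $\sigma$ applied to the empirical law of $f(S'_1),\dots,f(S'_M)$. Each function $\Psi(u)=u+\psi(u)$ is concave, nondecreasing and zero at $0$. Hence
$$|\Psi(u)-\Psi(v)|\le\Psi(|u-v|)\le(1+K)|u-v|^\beta.$$
By (1) and Jensen's inequality,
$$\mathbb E|\hat\sigma(f)-\sigma_{s,a}(f)|\le(1+K)M^{-\beta/2}\le\eta.$$

Given $\theta=\theta_i$, step 2 defines a Markov kernel $q$. Since $w\in\mathcal W_M$, we have $qf\le\sigma_{s,a}(f)+\eta$ for every such $f$. Since $w$ is optimal for the estimates $\hat V_j$,
$$qV^{\pi_\theta}\ge\mathbb E\hat\sigma(V^{\pi_\theta})-3\eta\ge\sigma_{s,a}(V^{\pi_\theta})-4\eta.$$
Iterating the Bellman operator of $q$ gives $J_q(\theta')\le J(\theta')+H\eta$ for all $\theta'$, and $J_q(\theta)\ge J(\theta)-4H\eta$. Therefore
$$J(\theta')\ge J(\theta)+\langle\nabla J_q(\theta),\theta'-\theta\rangle-\tfrac\ell2\|\theta'-\theta\|^2-5H\eta.\tag{10}$$

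*Descent.* We follow Davis & Drusvyatskiy (2019) and Jin et al. (2020). Let $\hat\theta$ attain the minimum in $\bar J(\theta)$, so that $\nabla\bar J(\theta)=2\ell(\theta-\hat\theta)$.

We have $J(\hat\theta)+\ell\|\hat\theta-\theta\|^2\le J(\theta)$. With (10), this gives
$$\langle\nabla J_q(\theta),\hat\theta-\theta\rangle\le-\tfrac\ell2\|\hat\theta-\theta\|^2+5H\eta.$$
Now use $\hat\theta$ as a candidate in $\bar J(\theta_{i+1})$. Since projection is nonexpansive,
$$\mathbb E[\bar J(\theta_{i+1})\mid\theta_i]\le\bar J(\theta_i)-\tfrac\alpha4\|\nabla\bar J(\theta_i)\|^2+10\alpha\ell H\eta+2\ell\alpha^2H^2k_\pi^2.$$
Summing over $i$, and using $\bar J\in[0,1]$ on $\Theta$, gives
$$\mathbb E\|\nabla\bar J(\theta_{\rm out})\|^2\le\frac4{\alpha I}+40\ell H\eta+8\ell\alpha H^2k_\pi^2\le\epsilon^2.$$

Each $\hat V_j$ is a median of $\mathcal O(\log(M/\eta))$ evaluations. The expected number of evaluations is thus $\mathcal O(IHM\log(M/\eta))$.

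Finally, $\nabla\bar J(\theta)\in\partial(J+\iota_\Theta)(\hat\theta)$ and $J(\theta)-J(\hat\theta)\le Hk_\pi\|\theta-\hat\theta\|\le\|\nabla\bar J(\theta)\|$. Gradient dominance at $\hat\theta$ gives the global bound. ∎

## C Lower Bounds

### C.1 Hidden Chains

In *tree access* to a finite Markov chain with costs, a strategy starts with one node holding the initial state. A query selects an existing node and creates a child by one independent transition. Only the child's cost is revealed.

Consider a pair $(\mathcal M_0,\mathcal M_1)$ of chains with zero initial cost. Its *gap* is the robust value of $\mathcal M_1$ minus that of $\mathcal M_0$. It has *leak* $\lambda$ if, for every strategy making boundedly many queries, the two transcript laws satisfy
$$\mathrm{TV}\le\lambda\,\mathbb E_b[\text{number of queries}],\qquad b=0,1.$$
Sequential coupling gives the following *stepwise criterion*. The pair has leak $\lambda$ if, after every history possible under both chains, the two laws of the next answer are within $\lambda$ in total variation.

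**Lemma C.1.** If a pair has gap greater than $2\epsilon$ and $N=N(\epsilon)$ is finite, then tree strategies with $N$ queries achieve total variation at least $1/2-\xi$, for every $\xi>0$. In particular, $N(\epsilon)\ge1/(2\lambda)$.

*Proof.* Replace every state by $k$ copies, and let each transition choose a uniformly random copy of its target. Add absorbing zero-cost dummy states until both chains have $k^2$ states. Then permute the labels uniformly at random. By law invariance, the robust values are unchanged.

Consider two events during $N$ queries: a non-dummy transition returns a label already seen, or a query at an unseen label hits a non-dummy state. Both have probability tending to zero as $k\to\infty$.

Until one of them occurs, new labels are uniform among the unused labels, and the interaction can be simulated by tree access. An $\epsilon$-accurate estimate identifies $b$ with probability at least $3/4$. ∎

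### C.2 Composition

A *gadget* of depth $d$ is a pair of zero-cost chains, called type 0 and type 1, that stop after $d$ steps in a state carrying a bit. Let $W_b$ be the undiscounted robust value of that bit in type $b$. The gadget's gap is $W_1-W_0$.

Its leak is defined as above, with a different notion of query. Growing the tree is free and reveals nothing. A query *opens* a node at depth $d$ and reveals its bit.

To compose a gadget with a pair, run type $b$ of the gadget and then continue with $\mathcal M_0$ or $\mathcal M_1$ according to the final bit.

**Lemma C.2.** Suppose the pair has gap $\Delta\ge0$ and leak $\lambda$, and the gadget has gap $\Delta'$ and leak $\lambda'$. Then the composition has gap $\gamma^d\Delta\Delta'$ and leak $\lambda\lambda'$. Moreover, any strategy for the composition can be simulated on the gadget, with an expected number of openings at most $\lambda$ times its expected number of queries.

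*Proof.* If $v_0$ is the value of $\mathcal M_0$, the composed values are $\gamma^d(v_0+\Delta W_b)$. This gives the gap.

For the leak we use a construction of Maurer et al. (2007). For a transcript $\mathsf t$ of the pair, let $p_b(\mathsf t)$ be the probability of its answers given its queries. Put $p_\wedge=\min\{p_0,p_1\}$. Write $\mathsf ty$ for the transcript extended by the next query and the answer $y$. Then $\sum_yp_\wedge(\mathsf ty)\le p_\wedge(\mathsf t)$.

Define a simulator that initially does not know $b$. It answers $y$ with probability $p_\wedge(\mathsf ty)/p_\wedge(\mathsf t)$, and with the remaining probability it looks up $b$. From that moment on, it answers $y$ with probability proportional to $p_b(\mathsf ty)-p_\wedge(\mathsf ty)$.

By induction, it produces $\mathsf t$ with probability $p_b(\mathsf t)$, and does so without a lookup with probability $p_\wedge(\mathsf t)$. The simulation is therefore exact. The probability of a lookup equals the total variation between the transcript laws.

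Given a strategy for the composition, run an independent simulator below each node at depth $d$. Open that node only when its simulator looks up the bit.

Fix one such node, and condition on all hidden gadget states and on all randomness outside its simulator. The rest of the interaction is then a strategy for the pair. The node is thus opened with probability at most $\lambda$ times the expected number of queries sent to its simulator.

Summing over nodes bounds the expected number of openings. The gadget's leak then gives leak $\lambda\lambda'$ for the composition. ∎

### C.3 A Gadget for Every Uncertainty Model

We use $h$, $\delta_h$, $x$, $u$, $p$, $v$, $F$ and the marked chain from Lemma E.2.

**Lemma C.3.** If $H\ge C$, every law-invariant model has a gadget of depth $h+2$, gap at least $\min\{1,\sqrt x\}/120$, and leak $h^{-1/40}$. For the $\chi^2$ ball with $\delta H\le1$, the leak can be taken to be $C\log^2H/H$.

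*Proof.* We may assume $x>0$.

*Case 1: $x>h^{1/25}$.* Type 1 is the marked chain with its final bit replaced by $\mathbb 1\{Z\ge hu+hg(u)/2\}$. In type 0 the bit is always $0$.

We have $(hg(u))^2\ge xv/2$. By Chebyshev's inequality, the type-1 bit equals $1$ with nominal probability at most $8/x$.

If the adversary raises each mark probability to $u+g(u)$, the variance of $Z$ is at most $v+hg(u)$. The bit then equals $0$ with probability at most $8/x+8/\sqrt x\le1/2$. So the gap is at least $1/2$.

In any tree, the bits are increasing functions of independent marks. By Harris's inequality, such functions are nonnegatively correlated. Conditioning on earlier zeros therefore cannot raise the probability of a one. The stepwise criterion gives leak $8/x\le h^{-1/40}$.

*Common setup for $x\le h^{1/25}$.* Let $m=\lceil C_1(1+x)\log^2H\rceil$, where $C_1$ is a large universal constant. For large $H$ we have $m\le h^{1/20}$.

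Type 1 is the marked chain. Type 0 will have the same nominal law of $Z$ and the same final coin. Its randomness, however, will be concentrated in *active* steps, whose expected number is at most $h/m+2$, including the final coin.

Let $\bar W$ be the common nominal mean of the bit. Lemma E.2(2) gives
$$W_1-\bar W\ge\min\{1,\sqrt x\}/60.\tag{11}$$
By telescoping, $W_0-\bar W$ is the nominal expected sum of the premiums of the undiscounted robust value along a type-0 path. We bound the contribution of the active steps using Lemma E.2(1), Cauchy–Schwarz, and Lemma E.1 with $\gamma=1$. It is at most
$$C\sqrt{\delta_h}\log H\Big(\sqrt{h/m+2}+\frac{h/m+2}{\sqrt H}\Big)\le C\log H\sqrt{x/m}\le\frac{\min\{1,\sqrt x\}}{240}.\tag{12}$$

*Case 2: $x\le h^{1/25}$ and $p\le h^{-3/4}$.* Call the mark value of probability $p$ *rare*. In type 0, each newly reached state carries an independent hidden flag, which is on with probability $1/m$. From a flagged state, the next mark is rare with probability $mp$. From an unflagged state, it is never rare.

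Along any single path, the marks have the same law as in type 1. The active steps are the mark steps from flagged states and the final coin.

At an inactive step, the possible successors differ only in their flag. The transitions from these two successors can be coupled to agree except with probability $mp$. By monotonicity and subadditivity, their robust values differ by at most
$$mp+g(mp)\le mp+\sqrt{\delta_hmp}\le2mp,$$
where we used $\delta_h=x/h\le mp$. Since $g\le2\sqrt{\delta_h}$ by (15), the inactive steps contribute at most
$$4(h+1)\sqrt{\delta_h}\,mp\le8\sqrt x\,mh^{-1/4}\le8\min\{1,\sqrt x\}\,m^{3/2}h^{-1/4}.$$
For large $H$ this is at most $\min\{1,\sqrt x\}/240$. Together with (11) and (12), it proves the gap.

For the leak, let an opening also reveal all marks on the path from the root. This can only help the strategy.

A newly opened path leaves the previously revealed subtree at a single node. If its first new edge carries a mark, that mark is rare with probability $p$ in type 1 and with conditional probability at most $mp$ in type 0.

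Every later edge leaves a node whose flag is independent of everything observed. The later marks and the final coin therefore have the same conditional law in both types. The stepwise criterion gives leak $mp\le h^{-1/40}$.

*Case 3: $x\le h^{1/25}$ and $p>h^{-3/4}$.* Split the $h$ mark steps into $\lceil h/m\rceil$ blocks of length at most $m$. Type 0 draws the entire binomial sum of a block on the block's last edge. Its other mark steps are deterministic, so (11) and (12) prove the gap.

For the leak, couple the two types as long as their answers agree, sampling each edge only when a node below it is first opened.

A new path leaves the sampled subtree in at most one block. In that block, sample the missing variables of the two types independently. In all later blocks, give both types the same block sum.

Each opening creates at most one mismatched block. The two values of $Z$ on the $k$-th opened path therefore differ by at most $km$. Since $v\ge h^{1/4}/2$, the function $F$ is $h^{-1/8}$-Lipschitz. The fresh final coins can thus be coupled to disagree with probability at most $kmh^{-1/8}$.

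Declare failure after $k_0=\lceil h^{1/30}\rceil$ openings. By Markov's inequality, the leak is at most
$$k_0mh^{-1/8}+1/k_0\le2h^{-1/24}+h^{-1/30}\le h^{-1/40}.$$

*The $\chi^2$ ball.* If $\delta H\le1$, then (2) gives $\delta H/4\le x\le1$, and $u=1/h$ is an admissible choice in Lemma E.2. Case 2 applies, with leak $m/h\le C\log^2H/H$. ∎

### C.4 Proof of Theorem 5.1

*Part 1.* In $\mathcal M_0$, all costs vanish. In $\mathcal M_1$, the initial state leads with probability $u$ to an absorbing state of cost $1$, and otherwise to an absorbing state of cost $0$. The gap is $\gamma(u+g(u))>2\epsilon$ and the leak is $u$. Apply Lemma C.1.

Under unrestricted $R$-contamination, the same instances have values $0$ and at least $\gamma R$. The argument therefore applies to that set too.

*Part 2.* Start from the *base pair*: a deterministic zero-cost path of length $h$, followed by an absorbing state of cost $b$. Its gap is $\gamma^h\ge1/4$. Its leak is $1/h$, because fewer than $h$ queries reveal nothing.

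Compose it $n$ times with the gadget of Lemma C.3. Since $\gamma^{h+2}\ge1/16$, the resulting gap and leak satisfy
$$\Delta_n\ge\tfrac14\big(\min\{1,\sqrt x\}/C\big)^n,\qquad\lambda_n\le h^{-1-n/40}.\tag{13}$$
By Lemma E.2(3), $\min\{1,\sqrt x\}\ge\kappa/(C\log H)$. Lemma C.1 gives the claim.

*Optimization.* Take any of these pairs, with values $v_0$ and $v_1$ and gap $\Delta>2\epsilon$. Add a zero-cost initial state with two actions. The first leads to $\mathcal M_b$. The second leads to an absorbing state of cost $(v_0+v_1)/2$.

Choose the first action with probability $(1+\theta)/2$, where $\theta\in[-1/2,1/2]$. Then $J$ is linear with slope $(2b-1)\gamma\Delta/4$.

On the closed half of the interval that does not contain the minimizer, both $J-J^*$ and $|\nabla\bar J|$ are at least $\Delta/16>\epsilon/8$. By Markov's inequality, either guarantee in the theorem identifies $b$ with probability at least $3/4$. The proof of Lemma C.1 then applies. ∎

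### C.5 Proof of Corollary 5.2

Since $g(u)\le1-u$, any bound $g(u)\le Ku^\beta$ with $K\ge1$ and $\beta\le1/2$ is a $(K,\beta)$-tail. Sufficiency in the two parts therefore follows from the two parts of Theorem 3.3.

For necessity, suppose $N(\epsilon)\le(H/\epsilon)^k$ with $k\ge2$. If $g(u)>0$, Theorem 5.1(1) with $\epsilon=g(u)/5$ gives $g(u)\le10Hu^{1/k}$. This is the tail condition in both parts.

Now fix an integer $n>100k$. If $\kappa_H>H^{-1/(2n)}$ and $H$ is large, Theorem 5.1(2) gives $N(1/H)\ge H^{n/50}>H^{2k}$. This is a contradiction, so $\kappa_H\le H^{-1/(2n)}$ for all large $H$.

The statement for stationary points follows in the same way from Theorem 4.2 and the last claim of Theorem 5.1. Bounds on the expected number of queries reduce to worst-case bounds, up to constants, by Markov's inequality. ∎

## D Proof of Theorem 6.1: $\chi^2$ Uncertainty Sets

*Part 1, upper bound.* By (2) and Lemma 3.1(1), the condition on $\epsilon$ makes the iteration error of $V_n$ at most $\epsilon/2$. Use (9) with
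$$\beta=1/2,\qquad\Lambda^2=\max\{1,\delta H^2\},\qquad\zeta=1/L.$$
Since $\Lambda/\sqrt{\delta H}\le\delta^{-1/2}$, we have $(\Lambda^n/\epsilon)^\zeta\le e^{n+1}$. Also $T\le CH(n+1)L$. Hence (9) is at most $L^{C(n+1)}N_n$.

*Part 1, lower bound.* Compose the base pair $n$ times with the $\chi^2$ gadget of Lemma C.3. This gives
$$\Delta_n\ge\frac14\Big(\frac{\sqrt{\delta H}}C\Big)^n,\qquad\lambda_n\le\frac1h\Big(\frac{C\log^2H}H\Big)^n.$$
Let $\xi=3\epsilon/\Delta_n$, which is at most $1/4$ by assumption. Compose once more with the one-step gadget whose bit is Bernoulli with mean $1/2+(2b-1)\xi$.

By (2), $g(1/2+\xi)=g(1/2-\xi)$. The final gap is therefore $2\gamma\xi\Delta_n>2\epsilon$.

By Lemma C.2, a strategy with $N$ queries opens at most $\lambda_nN$ of these bits in expectation. Each opening contributes at most $16\xi^2$ to the KL divergence between the transcripts. Pinsker's inequality and Lemma C.1 give
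$$N(\epsilon)\ge\frac1{32\xi^2\lambda_n}\ge\frac H{C\epsilon^2}\Big(\frac{\delta H^2}{C\log^2H}\Big)^n.\tag{14}$$
Since $\log H\le L$, this proves the claim when $\delta H^2\ge1$. When $\delta H^2<1$, use (14) with $n=0$.

*Part 2.* As $\epsilon\to0$, take the least admissible $n$ in the upper bound. In the lower bound, take either $n=0$ or the greatest admissible $n$. This gives
$$\max\Big\{2,\;2+\frac{\log(\delta H^2)-C\log L}{\log(C/\sqrt{\delta H})}\Big\}\le\omega\le2+\frac{\log\max\{1,\delta H^2\}+C\log L}{\log(1/(4\sqrt{\delta H}))}.$$
For $\delta=H^{-b}$, both sides tend to $2+2(2-b)_+/(b-1)=\max\{2,2/(b-1)\}$.

*Part 3.* By Lemma 3.1(2), depth $n=\lceil C\delta H\log(1/\epsilon)\rceil$ suffices. Since $\Lambda\le H$, the upper bound follows from (9) with $\zeta=1$.

For the lower bound, evaluating (2) at $1/2$ gives $x\ge1/8$. Then (13) and Lemma C.1 give $N(\epsilon)\ge(1/\epsilon)^{(\log H)/C}$.

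Next consider the one-step gadget whose bit is $0$ in type 0, and Bernoulli with mean $1/(1+\delta)$ in type 1. By (2) its gap is $1$, and its leak is $1/(1+\delta)$.

Compose the base pair with this gadget $\lfloor(H-1)\log(1/(9\epsilon))\rfloor$ times. The gap still exceeds $2\epsilon$, so $N(\epsilon)\ge(1/\epsilon)^{\delta H/C}$. The geometric mean of the two lower bounds proves the claim. ∎

## E Useful Lemmas

**Lemma E.1.** Let $\gamma\in(0,1]$, and suppose $V:\mathcal S\to[0,1]$ satisfies $V(s)\ge\gamma\,\mathbb E_a\mathsf PV(s,a)$ for all $s$. Then $\sum_t\gamma^{t+1}\mathbb E_sz_V^2\le1$. In particular, this holds for robust value functions.

*Proof.* Put $y=\gamma\,\mathbb E_a\mathsf PV$ and $\Phi=2V-V^2\in[0,1]$. Since $0\le y\le V\le1$, we have $V^2-y^2\le2(V-y)$. By Jensen's inequality,
$$\gamma\,\mathbb E_az_V^2\le\gamma\,\mathbb E_a\mathsf P(V^2)-y^2\le\Phi-\gamma\,\mathbb E_a\mathsf P\Phi.$$
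Summing along the nominal trajectory with weights $\gamma^t$ telescopes. ∎

For the next lemma, let
$$h=\lfloor H\rfloor,\qquad\delta_h=\sup_{1/h\le w\le1-1/h}\frac{g(w)^2}{\min\{w,1-w\}},\qquad x=h\delta_h.$$
Choose $u$ in this range at which the ratio is at least $\delta_h/2$. Put $p=\min\{u,1-u\}$ and $v=hu(1-u)\ge1/2$. Then $(hg(u))^2\ge xv/2$. Let $F(z)$ be $1/2+(z-hu)/(20\sqrt v)$, clipped to $[0,1]$.

The *marked chain* has three phases:

- It makes one idle step.
- It draws $h$ independent Bernoulli($u$) marks, one per step, and records their sum $Z$.
- It draws a final bit with mean $F(Z)$.

**Lemma E.2.**

1. For all bounded $X$, $\ D(X)\le C\sqrt{\delta_h}\,\log H\,\big(\sqrt{\operatorname{Var}X}+\|X\|_\infty/\sqrt H\big)$.
2. In the marked chain, the undiscounted robust value of the bit exceeds its nominal mean by at least $\min\{1,\sqrt x\}/60$.
3. $\min\{1,\sqrt x\}/C\le\kappa\le C\sqrt x\log H$.

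*Proof.* (1) Each $\psi$ is concave and vanishes at both endpoints. So $g(w)/w$ is nonincreasing and $g(w)/(1-w)$ is nondecreasing. Hence, for all $w\in[0,1]$,
$$g(w)\le2\sqrt{\delta_h\max\{\min\{w,1-w\},\,1/h\}}.\tag{15}$$
By shifting and scaling, we may assume $X\in[0,1]$, with standard deviation $z>0$. For $w=\mathbb P(X>t)$, Chebyshev's inequality gives $\min\{w,1-w\}\le z^2/(t-\mathbb EX)^2$. By (1),
$$D(X)\le2\sqrt{\delta_h}\int_0^1\Big(\min\Big\{1,\frac z{|t-\mathbb EX|}\Big\}+h^{-1/2}\Big)dt\le2\sqrt{\delta_h}\big(2z\log(e/z)+h^{-1/2}\big).$$
Finally, $z\log(e/z)\le(z+h^{-1/2})\log(e\sqrt h)$.

(2) On a nondecreasing function of a single mark, $\sigma$ is the expectation with mark probability $u+g(u)$. By backward induction, the robust value is therefore at least $U(u+g(u))$, where
$$U(w)=\mathbb EF(\mathrm{Bin}(h,w)).$$
We have $U'(w)=h\,\mathbb E[F(Y+1)-F(Y)]\ge0$, with $Y\sim\mathrm{Bin}(h-1,w)$.

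Suppose $0\le w-u\le\min\{g(u),\sqrt v/h\}$. Then $|\mathbb EY-hu|\le\sqrt{2v}$ and $\operatorname{Var}Y\le v+\sqrt v\le5v/2$. By Chebyshev's inequality, with probability at least $1/2$ both $Y$ and $Y+1$ lie within $10\sqrt v$ of $hu$, where $F$ is linear. So $U'(w)\ge h/(40\sqrt v)$, and
$$U(u+g(u))-U(u)\ge\tfrac1{40}\min\{hg(u)/\sqrt v,\,1\}\ge\tfrac1{60}\min\{1,\sqrt x\}.$$

(3) For the lower bound, follow the marked chain by an absorbing state whose cost is the bit. Then use part 2 and $\gamma^{h+2}\ge1/16$.

For the upper bound, (4) gives
$$V^\pi(s)-V_0(s)=\sum_t\gamma^{t+1}\mathbb E_sD_{S_t,A_t}(V^\pi).$$
By Cauchy–Schwarz and Lemma E.1, $\sum_t\gamma^{t+1}\mathbb E_sz_{V^\pi}\le\sqrt H$. Part 1 then bounds the difference by $C\sqrt{\delta_hH}\log H\le C\sqrt x\log H$. ∎
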